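# Noisy Binary MRFs on Grids: Hardness of Partial Labeling and Failure of Averaged Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

Roof duality and probing are judged by the fraction of nodes whose optimal label they find. On image grids this fraction is often close to one. A tempting explanation is that the data are noisy, and that in two dimensions noise destroys long-range dependence. We show that this explanation fails for general non-submodular energies.

We consider worst-case energies with bounded parameters on the 4-connected grid, perturbed by independent noise whose strength is a sufficiently small constant, depending only on a given ε > 0. First, unless NP = RP, no polynomial-time algorithm reliably predicts a fraction 1/2 + ε of the optimal labels. Hence no efficient partial optimality method is guaranteed to label even an ε fraction of the nodes. Second, with a weak Gaussian random field and at zero or sufficiently low temperature, boundary conditions can change nearly half of the labels in arbitrarily large boxes. This disproves the averaged uniqueness conjecture of Dario, Harel and Peled. Our energies are not translation invariant, and the translation-invariant case of that conjecture remains open.

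## 1. Introduction

Minimizing a binary pairwise energy is NP-hard even on planar graphs [6]. Nevertheless, roof duality (QPBO) [18] and probing (QPBOP) [8] recover most of a global minimum for many vision problems. Rother et al. [21] demonstrated this, and measured how the fraction of labeled nodes on random 4-connected grids depends on the strength of the unary terms. We ask whether the grid and the noise are enough to guarantee a useful fraction, for these methods or for any others.

**Noisy grids** A *grid energy* is a function

$$E(\mathbf x)=\sum_p\theta_p(x_p)+\sum_{(p,q)}\theta_{pq}(x_p,x_q),\qquad x_p\in\{0,1\},$$

on a 4-connected grid, with all parameters $\theta_\alpha$ in $[-1,1]$. A *$\sigma$-noise* is a family of independent variables $\eta_\alpha$ with $\mathbb E\exp(|\eta_\alpha|/\sigma)\le2$. Its law may depend on the grid, but not on $E$. Centered Gaussian noise of standard deviation $\sigma/2$, on the unary terms or on all terms, is an example. We write $E+\eta$ for the energy with parameters $\theta_\alpha+\eta_\alpha$.

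Without noise it is easy to make most labels hard to find: one copies a hard bit over a large region. Noise defeats this construction. A region of diameter $N$ collects a random bias of order $\sigma N$, comparable to the cost of cutting it off, and large regions break into domains. For the two-dimensional ferromagnetic Ising model, an arbitrarily weak Gaussian field even makes the influence of the boundary decay exponentially [2, 12]. If influence decayed for every grid energy, then solving small windows would give almost all optimal labels.

**Our contributions** The first result says that no efficient method does much better than guessing.

**Theorem 1.** *For every $\varepsilon>0$ there is $\sigma_0>0$ with the following property. Fix a $\sigma_0$-noise that can be sampled in polynomial time. Suppose that a randomized polynomial-time algorithm, given $E+\eta$ for any $N\times N$ grid energy $E$, returns with probability at least $\varepsilon$ a labeling that agrees with some global minimum of $E+\eta$ on at least $(1/2+\varepsilon)N^2$ nodes. Then NP = RP.*

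The same holds for an algorithm that returns a part of a global minimum containing $\varepsilon N^2$ nodes. To see this, give all unlabeled nodes one common random label and apply the theorem with $\varepsilon/2$. This covers the nodes fixed by QPBO, by QPBOP, and by any polynomial-time extension. Here $\sigma_0$ must depend on $\varepsilon$, since Gaussian noise of fixed strength decides a positive fraction of the nodes through their unary terms alone.

The second result is unconditional. Let $D_n=\{-n,\dots,n\}^2$. Write $\langle\cdot\rangle_n^\tau$ for the Gibbs average in $D_n$ with boundary condition $\tau$ at inverse temperature $\beta$. For $\beta=\infty$ this means evaluation at the minimizer.

**Theorem 2.** *For every $\varepsilon>0$, every sufficiently small $\sigma>0$, and every $\beta\in[\beta_0(\varepsilon,\sigma),\infty]$, there is a grid energy on $\mathbb Z^2$ with the following property. After adding $-\sigma\sum_p\zeta_px_p$ with independent standard Gaussian $\zeta_p$, almost surely*

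$$\limsup_{n\to\infty}\ \sup_{\tau,\tau'}\ \frac1{|D_n|}\sum_{p\in D_n}\left|\langle x_p\rangle_n^\tau-\langle x_p\rangle_n^{\tau'}\right|\ \ge\ \frac12-\varepsilon. \tag{1}$$

Dario, Harel and Peled conjectured that this quantity tends to zero for every two-dimensional system in a class that includes all grid energies, at positive and at zero temperature [11, Conjecture 2.1, eq. (2.9)]. Theorem 2 disproves this. It does not affect their conjecture for translation-invariant systems.

**Related work** Aizenman and Wehr [3] proved that a random field in two dimensions removes the effect of the boundary on spatial averages. The quantitative form in [11] needs no translation invariance. It shows that the left side of (1) is zero if the absolute value is moved outside the sum. Chatterjee [10] proved a lower bound of order $1/n$ on boundary influence in the Edwards–Anderson model. In smoothed analysis, strongly NP-hard problems remain hard under inverse-polynomial noise [7]. That argument needs noise too weak to change the optimum, which is not the case here.

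Our proof borrows several ideas. Hierarchical error correction in low dimension comes from [1, 16]; see [5] for a recent stable spin model in two dimensions. We use nested codes as in [9], hide values by secret sharing as in [19], and use Forney's duality for codes on graphs [15]. Changing the disorder in a Peierls argument is due to Ding and Zhuang [13], who build on the multiscale bound of [14]. Gauge symmetry was used to exclude low-degree Fourier terms in [10], and codes were used to make partial witnesses hard in [20]. Our task is to hide a value from the noise while spreading it over almost the whole grid.

## 2. Linear Networks

### 2.1. Definitions

A *network* is a finite subgraph of $\mathbb Z^2$. We call its vertices *sites* and its edges *links*. Each link $\ell$ points right or up, from its *tail* to its *head*, and carries values in $\mathbb F_2^{B_\ell}$, where $B_\ell$ is its *width*. Each site $v$ has a linear code $\mathcal C_v$. Its elements assign a value, called a *port*, to every link at $v$.

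A *state* is an element $y\in\prod_v\mathcal C_v$. The link vector $\delta y$ assigns to each link the sum of its two ports. Given a link vector $b$ of *signs*, the *fault vector* of $y$ is $f=\delta y+b$, and $|f|$ is its number of nonzero bits. A set of *marks* for $f$ is a set of sites containing an endpoint of every faulty link.

An *equality site* requires all its ports to agree. A *crossing* requires opposite ports to agree. The *dual* network has the codes $\mathcal C_v^\perp$.

A piece of a network *realizes* the code formed by the outgoing ports of its states without internal faults. The dual piece realizes the dual code [15]. Indeed, a functional of the outgoing ports vanishes on these states exactly when it is a functional of the internal part of $\delta y$.

### 2.2. One Encoding Step

We turn an *upper* network into a larger *lower* network. The upper network has widths at most $B'$ and a set of mutually parallel *display links*. A state *displays* on such a link the port at its head. Let $t$ be a large power of two with $B'\le t^{1/3}$, and put

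$$L=t^{7000},\qquad w=L/t^6,\qquad h=L/t^7=L^{0.999},\qquad B=\log_2L.$$

Choose uniformly random subspaces $\Gamma\subset C\subset\mathbb F_2^w$ of dimensions $w/2$ and $w/2+1$. Fix $c\in C\setminus\Gamma$, and let $\pi:C\to\mathbb F_2$ be the linear map with kernel $\Gamma$. A vector $u\in C$ represents the bit $\pi(u)$.

The upper site $v$ receives the square $Lv+[0,L)^2$, with rows and columns numbered $1,\dots,L$. We describe horizontal links; vertical links are transposed. Lower links have width one unless stated otherwise.

**Cores** The *core* of $v$ is the lower left $wt\times wt$ corner of its square. Along its diagonal we place $w$ copies of a $t\times t$ *module* realizing $\mathcal C_v$. A module has one outgoing link for each bit of each port, at fixed positions away from the corners. To obtain one, write the parity checks of $\mathcal C_v$ with $O(B'^2)$ equality and parity sites of degree at most three, and route each connection through its own rows and columns.

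**Wires** For each upper link $\ell$, straight *wires* join the $i$-th modules of its two cores. Wires consist of equality sites, with crossings where they meet. The values on these $B_\ell w$ wires form a *word*, which has $B_\ell$ *components* in $\mathbb F_2^w$. We apply $\pi$ componentwise.

A *section* is the set of wire links between two consecutive columns, in the gap between the cores. The section leaving the tail's core is *standard*. Sections touching neither core are *inner*. For an upper link vector $b$, let $\Lambda b$ place the word $b_\ell\otimes c$ on the standard section of each $\ell$.

**Rungs** A *rung* is a vertical path across the wires, from row $1$ to row $wt$, with a coefficient $a_i$ for each wire $i$.

- A *reading* rung leaves the wires unchanged. At wire $i$ it adds $a_i$ times the wire's bit to its own value.
- A *writing* rung keeps its own value $z$ and adds $\langle z,a_i\rangle$ to wire $i$.

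These rules define the codes where rungs meet wires. Other internal sites of a rung are equality sites. Each end of a rung is either free or forced to zero.

The first $8B'w$ columns after the core alternate between two kinds of rung. A *check* rung is a reading rung with both ends zero; the components of its coefficient vector are uniform in $C^\perp$. A *refresh* rung is a writing rung with free ends; its components are uniform in $\Gamma$. These choices are independent, and are made once for all links. A link of width $B_\ell$ uses the first $B_\ell$ components.

**Screens** If $\ell$ is a display link, we add a reading rung of width $B$ in each column $x$ with $2wt<x<L$. It starts at zero, continues up to row $L$, and ends freely. Identify $\mathbb F_2^B$ with the field of order $L$, and give these columns distinct field elements $\alpha_x$. Number the wires from zero and let wire $i$ have coefficient $\alpha_x^i$. On a word $u$, the rung computes $P_u(\alpha_x)$, where $P_u(X)=\sum_iu_iX^i$.

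The links of these rungs with tails above row $2wt$ form the *screen* of $\ell$. It is a $\bar L\times\bar L$ array, where $\bar L=L-2wt-1$. The links of all screens are the display links of the lower network.

The *filter* of $\ell$ consists of the sites on its wires and rungs outside the cores. The *star* of $v$ consists of its core and the filters of its links. It lies within $\ell_\infty$-distance $L$ of $Lv$. Every lower site is in at most two stars.

### 2.3. Properties of the Encoding

**Proposition 3.** *For large $t$, with probability at least $1-2^{-w/4}$, the following hold for every upper network. Except for (c), they also hold for the duals of the two networks, with their own maps $\Lambda$ and $\iota$.*

[$\mathcal P1$] (Lifting) *There is a linear map $\iota$ from upper to lower states with $\delta\iota=\Lambda\delta$ and $\operatorname{supp}\iota a\subseteq\operatorname{star}(\operatorname{supp}a)$.*

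[$\mathcal P2$] (Decoding) *Let $y$ be a lower state and $M$ a set of marks for $f=\delta y+\Lambda b$. The lower sites can be partitioned into territories $T$, and the upper sites into corresponding connected sets $Q_T$, so that $T\subseteq\operatorname{star}(Q_T)$ and every link touching $M$ lies inside one territory. Call $T$ large if it contains at least $2h$ marks, and let $M'$ be the union of the $Q_T$ over large $T$. There is an upper state $y'$ such that:*

*(a) We have $f|_T=\Lambda f'_T+\delta a_T$ for large $T$, and $f|_T=\delta a_T$ otherwise. Here $f'_T$ is supported on links touching $Q_T$, the state $a_T$ is supported in $\operatorname{star}(Q_T)$, and $a_T=0$ if $T$ has no marks. Moreover, $\delta y'+b=\sum_{T\text{ large}}f'_T$.*

*(b) Each large $T$ contains at least $h|Q_T|$ marks. The star of each site of $M'$ contains at least $2h$ marks.*

*(c) Suppose that a display link has no marks in its filter and its head is not in $M'$. Then there is a word $u$ with components in $C$ such that $y'$ displays $\pi(u)$ on the link, and $y$ displays $P_u(\alpha_x)$ throughout column $x$ of its screen.*

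The proof is in Appendix A. By (a), $M'$ is a set of marks for $\delta y'+b$, so decoding can be iterated.

## 3. From Networks to Energies

### 3.1. The Construction

Fix $\varepsilon$, with $1/\varepsilon$ an integer. From now on implicit constants depend only on $\varepsilon$.

**Levels** Start with a *top* network at level $k$, contained in a square of $n_k$ lattice points, with signs $b$. Obtain level $j$ from level $j+1$ by an encoding step with

$$t_j=2^{\lceil1.0001^j\,p_0\rceil}$$

and corresponding $L_j,w_j,h_j,B_j$. The top widths are at most $B_k\le t_{k-1}^{1/3}$. Put $\gamma_j=2^{-j}\varepsilon/8$. We take the constant $p_0$ large enough that all steps are defined, that they all satisfy Proposition 3 with probability at least $1/2$, and that

$$t_0\ge4/\varepsilon^2,\qquad t_j\ge4/\gamma_j,\qquad t_{j+1}\ge8t_j/\gamma_j^2,\qquad\prod_j(\bar L_j/L_j)^2\ge1-\varepsilon/8. \tag{2}$$

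We fix steps that satisfy Proposition 3. Define

$$S_j=L_0\cdots L_{j-1},\qquad H_j=h_0\cdots h_{j-1}=S_j^{0.999}.$$

Then $L_j=S_j^{0.0001+o(1)}$ as $j\to\infty$. Level $j$ lies in a square of $n_j=n_k(S_k/S_j)^2$ points.

We write $\Lambda^j,\iota^j$ for iterated lifts. Note that $|\Lambda^jf|\le w_0\cdots w_{j-1}|f|$ for $f$ at level $j$. The *descendants* of a level-$j$ site $v$ are the level-0 sites obtained by repeatedly taking stars. They lie within distance $2S_j$ of $S_jv$.

**Tiles** Replace each level-0 lattice point by a $U\times U$ *tile* of pixels, where $U$ is a constant. The tile of a site $v$ has a boundary pixel for each port bit, facing the corresponding pixel of the next tile. It carries a nonnegative integer-valued pairwise energy with two properties.

- Given the ports, its minimum is $0$ if they lie in $\mathcal C_v$, and $4B_0$ otherwise.
- Suppose that $v$ is the head of a display link, with port $z$. In every zero-energy labeling, a fixed set of at least $(1-\varepsilon/8)U^2$ pixels shows the parities $\langle a,z\rangle$, each $a\in\mathbb F_2^{B_0}$ occurring equally often.

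To build a tile, take a constant-size circuit computing these parities and membership in $\mathcal C_v$. Make it planar with the usual crossover of three XOR gates, and express it with AND and NOT gates. Enforce $z=xy$ by the penalty $xy-2(x+y)z+3z$, and enforce negations and wires by pairwise penalties, with wires sufficiently heavy. Scale so that any violation costs at least $4B_0$, and charge $4B_0$ for a negative membership output. Draw the circuit in a border of constant thickness, and copy the parities into equal stripes filling the interior. Tiles without a site have zero energy.

**The energy** For a level-0 link vector $s$, let $E_s$ be the sum of the tile energies and, over all links $\ell$, the number of bits in which the sum of the two ports differs from $s_\ell$. We use

$$s=\delta\xi+\Lambda^kb,\qquad \xi\text{ a uniformly random level-0 state, independent of }\eta. \tag{3}$$

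The parameters of $E_s$ are bounded by a constant. Dividing by it gives a grid energy and only rescales $\sigma$ and $\beta$, so we omit this normalization. Put

$$\mathrm{opt}=\min_y|\delta y+\Lambda^kb|.$$

### 3.2. Decoding a Labeling

Given a labeling $\mathbf x$, read the ports of each tile, replace them by zero if they are not in $\mathcal C_v$, and add $\xi_v$. This gives a state $y_0$ with faults $f_0=\delta y_0+\Lambda^kb$. Let $M_0$ consist of the tails of the faulty links. Applying [$\mathcal P2$] by a fixed rule gives states $y_j$, faults $f_j$ and marks $M_j$ at every level.

We attach a part $K(T)$ of $f_0$ to each territory. At level 0, let $K(T)=f_0|_T$. At level $j>0$, let $K(T)$ be the sum of $K(T')$ over the large level-$(j-1)$ territories with $Q_{T'}\subseteq T$. Each such $Q_{T'}$ is a connected set of marks, so it lies in one territory together with all links touching it. Induction with (a) and (b) gives, for a large level-$j$ territory,

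$$K(T)=\Lambda^{j+1}f'_T+\delta A_T,\qquad |K(T)|\ge H_j|M_j\cap T|\ge H_{j+1}|Q_T|, \tag{4}$$

where $A_T$ is supported on the descendants of $Q_T$. Different territories of one level have disjoint $K(T)$.

Let $K_r$ be the sum of $K(T)$ over the large level-$(r-1)$ territories. These are the faults that survive to level $r$. We have

$$K_r\in\Lambda^kb+\operatorname{im}\delta,\qquad |K_r|\ge H_r|M_r|. \tag{5}$$

In particular, $K_r$ is either zero or has weight at least $H_r$.

**Definition 4.** *A labeling is* regular *if at most $\varepsilon n_0/8$ tiles have positive energy, $|M_j|\le n_j/L_j^3$ for all $j<k$, and $|K_k|\le5\,\mathrm{opt}$.*

**Proposition 5.** *There are $\sigma_0>0$ and $\beta_1<\infty$, depending only on $\varepsilon$, with the following property. Assume $n_k\le S_k^{0.01}$ and $\mathrm{opt}\le S_k^{0.995}n_k$, and let $\eta$ be a $\sigma_0$-noise. With probability $1-o(1)$ as $k\to\infty$, uniformly over these data, every global minimum of $E_s+\eta$ is regular. The same holds for a Gibbs sample at any $\beta\ge\beta_1$.*

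The reason is that changing a value at scale $S$ changes the free energy by only about $S^{0.97}$, whereas a fault at that scale costs at least $S^{0.999}$. Appendix B proves the first estimate and Appendix C completes the proof.

**Proposition 6.** *Assume that the top network has at least $(1-\varepsilon/8)n_k$ display links. From $\xi$ and any labeling $\hat{\mathbf x}$, without using $b$, one can compute in polynomial time a list of at most $t_k$ values for each top display link, with the following property. If a regular labeling agrees with $\hat{\mathbf x}$ on at least a fraction $1/2+\varepsilon$ of the pixels, then its state $y_k$ displays a listed value on at least a fraction $\varepsilon/2$ of these links.*

The proof is in Appendix D.

## 4. Applications

### 4.1. Predicting Labels: Proof of Theorem 1

We use the hardness of the nearest codeword problem [4]. Given a linear code $Z\subseteq\mathbb F_2^n$, a vector $q$ and an integer $d$, it is NP-hard to distinguish $\operatorname{dist}(q,Z)\le d$ from $\operatorname{dist}(q,Z)>5d$. We may assume that $n$ is large.

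**The top network** Take the least $k$ with $t_{k-1}\ge n^3$. Then $S_k$ is polynomial in $n$, and $n\le S_k^{0.0001}$. Put $R=2\lceil S_k^{0.004}\rceil$.

The top network is a full $nR\times nR$ grid with links of width $n$. All horizontal links are display links. Divide the grid into $n$ vertical slabs of width $R$. All sites are equality sites, with three modifications.

- In the first column, the common value must lie in $Z$.
- In the last column of a slab, the right port is a cyclic shift of the other ports. Thus coordinate $i$ of the original value comes first in slab $i$.
- At the *center* of each slab, in the middle row, the first bit of the common value must be zero.

Let $\chi_i$ have a one in the first bit of each of the four links at center $i$, and put $b=\sum_iq_i\chi_i$. Since $\mathrm{opt}\le4nS_k$, Propositions 5 and 6 apply.

Let $\kappa$ be the least weight of $\Lambda^k\chi_i+\delta A$, where $A$ is supported on descendants of sites within distance $R/4$ of center $i$. The encoding commutes with translations, so $\kappa$ does not depend on $i$.

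For $z\in Z$, consider the top state that carries the shifts of $z$, with the first bit cleared at the centers. Its fault vector is $\sum_i(z_i+q_i)\chi_i$. Hence

$$\mathrm{opt}\le\kappa\operatorname{dist}(q,Z). \tag{6}$$

**What a regular labeling displays** By (5), a regular labeling has $|M_k|\le20nS_k^{0.001}=o(R)$. Call a top row or column *clean* if it contains no mark and no center. On a clean row, $y_k$ carries the shifts of some $z\in Z$. The clean columns force the same $z$ in every clean row, and themselves carry its shifts.

We claim that $|z+q|\le5\operatorname{dist}(q,Z)$. Surround center $i$ by a rectangle of clean rows and columns within distance $R/4$. At each site strictly inside it, add the local shift of $z$ to $y_k$, with the first bit of the added value cleared at the center. Extend the result by zero to a state $y^{(i)}$. The restriction of $f_k$ to links touching the interior is then

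$$(z_i+q_i)\chi_i+\delta y^{(i)}.$$

For a large level-$(k-1)$ territory, $Q_T$ lies entirely inside or entirely outside the rectangle. Sum (4) over the territories inside. If $z_i\ne q_i$, this part of $K_k$ has weight at least $\kappa$. The parts for different $i$ are disjoint, so (6) gives

$$\kappa|z+q|\le|K_k|\le5\kappa\operatorname{dist}(q,Z).$$

This proves the claim if $\kappa>0$. If $\kappa=0$, then $K_k=0$, so $f_k=0$ and $z=q$.

**The reduction** Sample the encoding steps, $\xi$ and $\eta$. Run the assumed algorithm on $E_s+\eta$, and compute the lists of Proposition 6 from its output. Accept if some cyclic shift $z$ of a listed value satisfies $z\in Z$ and $|z+q|\le5d$.

This takes polynomial time and never accepts a negative instance. On a positive instance, with probability at least $\varepsilon/2-o(1)$, the steps satisfy Proposition 3, all minima are regular, and the algorithm succeeds. A fraction $\varepsilon/2$ of the top display links then show a listed value. All but a fraction $o(1)$ of these links lie in clean rows, so we accept. Repetition gives NP = RP. □

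### 4.2. Boundary Influence: Proof of Theorem 2

**Finite grids** Let the top network be an $R\times R$ grid of equality sites, with $R$ as above, links of width $B_k=\log_2L_k$, and all horizontal links displayed. Force the ports in the first column to zero. For $\mu\in\mathbb F_2^{B_k}$, let $b^\mu$ equal $\mu$ on the horizontal links leaving that column. Let $E^\mu$ be the resulting energy, using the same $\xi$ for all $\mu$.

These energies differ only in the first $N/R$ of the $N$ pixel columns. Since $b^\mu\in\operatorname{im}\delta$, we have $\mathrm{opt}=0$. A regular labeling therefore has no top faults and displays $\mu$ on every top display link.

Choose $\mu$ uniformly. Add the same Gaussian field to $E^0$ and $E^\mu$, and draw conditionally independent Gibbs samples $\mathbf x$ and $\mathbf x'$ from them. Compute the lists of Proposition 6 from $\mathbf x$. They are independent of $\mu$, so the expected fraction containing $\mu$ is at most $t_k/L_k=o(1)$. Since $\mathbf x'$ is regular with probability $1-o(1)$, Proposition 6 gives

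$$\mathbb E\,N^{-2}\sum_p|x_p-x'_p|\ge1/2-\varepsilon-o(1).$$

For finite $\beta$, Gaussian integration by parts gives

$$\beta\sigma\,\mathbb E\big[\langle x_p\rangle(1-\langle x_p\rangle)\big]=\mathbb E[\zeta_p\langle x_p\rangle]\le1.$$

Thus $\mathbb E|x_p-\langle x_p\rangle|\le2/(\beta\sigma)$, and likewise for $x'_p$. For $\beta=\infty$ the minimizers are almost surely unique, so these terms vanish. If $\beta\ge4/(\varepsilon\sigma)$ and $k$ is large, we can therefore fix $\xi$ and $\mu$ so that

$$\mathbb E_\zeta\,N^{-2}\sum_p|\langle x_p\rangle-\langle x'_p\rangle|\ge1/2-3\varepsilon. \tag{7}$$

**One infinite energy** We place such grids in stages. Suppose that the earlier stages lie in $D_a$. Choose $k$ so large that $a/N$ and $1/R$ are much smaller than $\varepsilon$. Put four mirror images of $E^0$ in the squares $a<|p_1|,|p_2|\le a+N$, with their first columns outermost. Parameters not assigned at any stage are zero.

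Let $n=a+N-N/R-1$. Replacing the four copies by $E^\mu$ changes no term touching $D_n$. Hence both Gibbs distributions on the copies are, inside $D_n$, mixtures of Gibbs distributions of our infinite energy under different boundary conditions. By convexity, the supremum in (1) is at least the sum of the differences of their means over the copies inside $D_n$, divided by $|D_n|$.

This last quantity lies in $[0,1]$, and by (7) its expectation is at least $1/2-4\varepsilon$. It is therefore at least $1/2-5\varepsilon$ with probability at least $\varepsilon$. It depends only on the field in the four copies, so the stages are independent. Almost surely infinitely many stages succeed. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. □

## 5. Conclusions and Future Work

The minimum value of a grid energy is easy to approximate within $\varepsilon N^2$, by cutting the grid into windows. We showed that its optimal labels can remain unpredictable even under noise of constant strength. Unless NP = RP, an explanation of the labeling rates in [21] must use more than the grid and the presence of noise. Strong unary terms and few frustrated cycles are natural candidates.

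Our constants are extremely large, and the construction says nothing about particular vision instances. Theorem 1 concerns the labels that probing fixes, and does not bound the number of nodes it contracts. The main open question is whether (1) can hold for a translation-invariant energy.

## Appendix A: proof of proposition 3

**The dual step** Crossings and equality sites of degree two are self-dual. The dual of a module realizes $\mathcal C_v^\perp$. A direct calculation shows that reading and writing sites with the same coefficient are dual to each other. Free ends and zero ends are also exchanged.

The dual lower network is therefore built from the dual upper network in the same way, with $(\Gamma,C)$ replaced by $(C^\perp,\Gamma^\perp)$ and with check and refresh rungs exchanged. The only difference is that screen rungs become writing rungs whose top end is zero. The argument below covers both cases.

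**Three properties of filters** Let $\Sigma\subset\mathbb F_2^w$ contain the unit vectors and all truncations, to an initial segment of coordinates, of the components of words that a writing rung can add. Put $D=8hB'$. We claim that the following hold with the stated probability.

[$\mathcal F1$] No sum of at most $D$ members of $\Sigma$ lies in $C\setminus\Gamma$.

[$\mathcal F2$] The refresh vectors span $\Gamma^{B_\ell}$.

[$\mathcal F3$] If a filter has fewer than $2h$ marks, some inner section touches no mark and carries a word of $C^{B_\ell}$.

For [$\mathcal F1$], there are at most $L^{5D}\le2^{w/8}$ formal sums. Fix one and condition on the at most $D$ refresh components occurring in it. This determines the sum. If it lies in their span $W$, it lies in $\Gamma$. Otherwise, the conditional law of $C$ is invariant under all linear automorphisms fixing $W$ pointwise. So the sum lies in $C$ with probability at most $|C|/(2^w-|W|)\le2^{2-w/2}$.

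Property [$\mathcal F2$] fails with probability at most $2^{-3B'w}$, by a union bound over nonzero functionals on $\Gamma^{B'}$.

For [$\mathcal F3$], condition on $\Gamma$, $C$ and the refresh vectors. In the alternating part of the filter, fix the initial word, the marks and the faults. There are at most $2^{B'w}(16L^2)^{2h}\le2^{2B'w}$ choices. They determine the word at each check rung modulo $\Gamma^{B_\ell}$, independently of the check vectors.

At least $3B'w$ check rungs have no mark in their own or the next column. Each reads a word orthogonal to its coefficient vector. If none of these words lies in $C^{B_\ell}$, this has probability at most $2^{-3B'w}$. Summing over the choices, the widths and the two dual cases proves the claim.

**Lifting** A word of $C^{B_\ell}$ can be carried between any two sections without faults: reading rungs accumulate their sums and writing rungs carry zero. Also, setting one refresh rung to one gives a state whose image under $\delta$ is its coefficient vector on the next section. By [$\mathcal F2$], for $u\in C^{B_\ell}$,

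$$(u\text{ on a section of }\ell)=\Lambda(\pi(u)\text{ on }\ell)+\delta(\text{a state supported in the filter}). \tag{8}$$

For $a_v\in\mathcal C_v$, give module $i$ a state without internal faults and with ports $c_ia_v$, chosen linearly in $a_v$. Carry the resulting words to the standard sections. This defines $\iota$ and proves [$\mathcal P1$].

**Territories** Call a filter *heavy* if it has at least $2h$ marks. Cut every other filter at a section given by [$\mathcal F3$], and let $u_\ell$ be the word there. The sets $Q_T$ are the connected components formed by the upper sites and the links with heavy filters. The territory $T$ consists of the cores of $Q_T$, these heavy filters, and the adjacent parts of the cut filters.

A territory contains at least $|Q_T|-1$ heavy filters. If $|Q_T|>1$, every site of $Q_T$ has a heavy filter in its star. If $Q_T=\{v\}$, then $T\subseteq\operatorname{star}(v)$. This proves (b), and shows that a territory which is not large has $|Q_T|=1$.

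For every $T$, let $f'_T$ be the sum of two upper link vectors: the restriction of $b$ to links with tails in $Q_T$, and the values $\pi(u_\ell)$ on links with exactly one end in $Q_T$. Then $\sum_Tf'_T=b$. The vector $\delta(y|_T)$ equals $f+\Lambda b$ inside $T$, and equals $u_\ell$ on its boundary sections. So (8) gives

$$f|_T=\Lambda f'_T+\delta(\text{a state supported in }\operatorname{star}(Q_T)). \tag{9}$$

Suppose that $T$ is not large, and let $Q_T=\{v\}$. We show that $f'_T\in\mathcal C_v$. Let $\tilde u_\ell=u_\ell+b_\ell\otimes c$ if $v$ is the tail of $\ell$, and $\tilde u_\ell=u_\ell$ otherwise. Given $\alpha\in\mathcal C_v^\perp$, let $z\in C$ be the combination of the components of the $\tilde u_\ell$ with coefficients $\alpha$.

At the module ports, the same combination vanishes in coordinate $i$ unless module $i$ has an internal fault. Now follow the wires outwards. A wire fault adds a unit vector to one component. A writing rung adds the word determined by its top value, which lies in $\Gamma^{B_\ell}$, together with one truncated word for each fault on the rung.

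There are at most $8h$ faulty links in $T$. Thus $z$ differs from an element of $\Gamma$ by a sum of at most $D$ members of $\Sigma$. By [$\mathcal F1$], $z\in\Gamma$. Hence $\langle\alpha,f'_T\rangle=\pi(z)=0$, as required.

Set $y'_v=f'_T$ at these sites and $y'_v=0$ on $M'$. For a territory that is not large, [$\mathcal P1$] lets us absorb $\Lambda f'_T$ into the second term of (9). If it has no marks, then $f|_T=0$ and we take $a_T=0$. Together with $\sum_Tf'_T=b$, this proves (a).

In a filter without marks, all words are congruent to $u_\ell$ modulo $\Gamma^{B_\ell}$, and all screen rungs read the same word. An unmarked head has port $\pi(u_\ell)$. This proves (c). □

## Appendix B: the cost of changing an encoded value

Fix $\eta$ and $\beta$. Let

$$G(s)=-\beta^{-1}\log\sum_{\mathbf x}e^{-\beta(E_s+\eta)(\mathbf x)},\qquad g(\xi)=G(\delta\xi),$$

where $G$ is the minimum energy if $\beta=\infty$. Clearly

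$$|G(s)-G(s')|\le|s+s'|. \tag{10}$$

In particular, changing one $\xi_v$ changes $g$ by $O(1)$. All expectations in this appendix are over $\xi$.

**Lemma 7.** *For all sufficiently large $j$ and every level-$j$ state $a$,*

$$\log\mathbb E\exp\left(\frac{g(\xi)-g(\xi+\iota^ja)}{S_j^{0.97}}\right)=O(|\operatorname{supp}a|).$$

*Proof.* Write $S=S_j$. First let $a$ be supported on one site $v$, and put $A=\iota^ja$ and $F(\xi)=g(\xi)-g(\xi+A)$.

Let $i$ be maximal with $S_i\le S^{1/4}$. For large $j$ we have $H_i\ge S^{0.2}$. Let $\mathcal R$ be the set of level-0 sites within distance $10S$ of $Sv$. Let $\mathcal N\subseteq\mathcal R$ be the set within distance $10S_i$ of the support of $\delta A$. Since $|\delta A|\le4B_jw_0\cdots w_{j-1}\le4S$,

$$|\mathcal R|=O(S^2),\qquad|\mathcal N|=O(S^{1.5}).$$

**Characters that detect $A$** For a link vector $u$, the character $(-1)^{\langle u,\delta\xi\rangle}$ depends on exactly those sites where the restriction of $u$ is not in the dual code. Call this set $J$. We claim that

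$$\langle u,\delta A\rangle=1\quad\Longrightarrow\quad J\cap\mathcal N\ne\varnothing\ \text{ or }\ |J\cap\mathcal R|\ge H_i. \tag{11}$$

Suppose that both alternatives fail. Let $y$ be the dual state that agrees with $u$ outside $J$ and is zero on $J$. Then $J$ is a set of marks for $\delta y$. Decode it for $i$ steps in the dual networks, with zero signs. By [$\mathcal P2$](a),

$$\delta(y+A')=\Lambda^if_i$$

for some dual state $A'$.

By [$\mathcal P2$](b), and since each site is in at most two stars, the stars of any $m$ marks at level $l+1$ contain at least $h_lm$ marks at level $l$. So each level-$l$ mark has at least $H_l$ descendants in $J$. This has two consequences. First, $A'$ is supported within distance $4S_i$ of $J$. Second, since $|J\cap\mathcal R|<H_i$, the vector $\Lambda^if_i$ vanishes on all links touching $\operatorname{supp}A$.

On those links the two ports of $y+A'$ have a common value $u'$. It satisfies the dual code at every site of $\operatorname{supp}A$, so $\langle u',\delta A\rangle=0$. Since $J$ misses $\mathcal N$, we have $u'=u$ on the support of $\delta A$. This contradiction proves (11).

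**One site** Put $\tau=S^{-0.91}$ and $\phi=\sinh(\tau F)$. This is a function of $\delta\xi$ that changes sign under $\xi\mapsto\xi+A$. Hence its Fourier expansion contains only characters with $\langle u,\delta A\rangle=1$.

Condition on arbitrary values of $\xi$ outside $\mathcal R$. Let $I_p=\mathbb E(\phi-\mathbb E_p\phi)^2$, where $\mathbb E_p$ averages over $\xi_p$. Bounded differences give $I_p=O(\tau^2)\,\mathbb E\cosh^2(\tau F)$. By (11) and Parseval's identity,

$$\mathbb E\phi^2\le\sum_{p\in\mathcal N}I_p+H_i^{-1}\sum_{p\in\mathcal R}I_p\le O(\tau^2S^{1.8})(1+\mathbb E\phi^2).$$

For large $j$ the coefficient is at most $1/2$, so $\mathbb E\phi^2\le1$. Consequently

$$\mathbb E\big[e^{\tau F}\mid\xi\text{ outside }\mathcal R\big]\le3. \tag{12}$$

The same bound holds for every translate of $F$.

**Many sites** For general $a$, add its sites one at a time. This writes $X=g(\xi)-g(\xi+\iota^ja)$ as a sum of $|\operatorname{supp}a|$ functions $F$, each satisfying (12) for its own region $\mathcal R$. The sum $X$ itself still has differences $O(1)$.

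Put $\theta=S^{-0.97}$, and let $\mathbb E_\theta$ refer to the measure with density proportional to $e^{\theta X}$. Condition outside one region $\mathcal R$. The relative entropy of the conditional tilted measure with respect to the uniform one is at most

$$\log\mathbb Ee^{2\theta X}-2\log\mathbb Ee^{\theta X}=O(\theta^2|\mathcal R|)=O(S^{0.06}),$$

by Jensen's inequality and the bounded differences inequality. The entropy inequality and (12) now give $\tau\,\mathbb E_\theta F\le O(S^{0.06})+\log3$. Thus $\mathbb E_\theta F\le O(S^{0.97})$ for every summand. Finally, convexity gives $\log\mathbb Ee^{\theta X}\le\theta\,\mathbb E_\theta X\le O(|\operatorname{supp}a|)$. □

## Appendix C: proof of proposition 5

We first choose a large constant $j_0$, and then choose $\sigma_0$ and $1/\beta_1$ small in terms of $j_0$.

**Local changes** For a tile $v$, let $\nu_v$ be $U^2/\beta$ plus the sum of $|\eta_\alpha|$ over the parameters touching it. For a set $W$ of tiles put $\nu(W)=\sum_{v\in W}\nu_v$. A map that relabels only these tiles is at most $2^{U^2|W|}$-to-one. Thus $\nu(W)$ bounds the combined effect of its multiplicity and of the noise on a free energy.

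Given a level-0 state $A$, shift the ports of each tile in its support by $A_v$, and relabel the rest of that tile optimally. When $s$ is replaced by $s+\delta A$, this does not increase the noiseless energy. Therefore

$$|g(\xi+A)-g(\xi)|\le\nu(\operatorname{supp}A). \tag{13}$$

Next, *repair* a tile with invalid ports by giving it a zero-energy labeling with zero ports. This saves at least $4B_0$ in the tile and costs at most $4B_0$ on its links, so it does not increase $E_s$.

Let $G_r(s;K)$ be the free energy restricted to labelings with $K_r=K$. Repair the invalid tiles at the ends of $K$. The links of $K$ then cost exactly $|K|$ under the signs $s$, and nothing under $s+K$. Hence

$$G_r(s;K)\ge G(s+K)+|K|-\nu(\text{ends of }K). \tag{14}$$

**Traces** Let $j_0\le r\le k$ and $0\le m\le2B_0n_0$. A *trace* of depth $r$ and mass $m$ consists of sets of sites $W_j$ and states $a_j$ at levels $0\le j\le r$, with

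$$|W_j|\le m/H_j,\qquad W_j\cup\operatorname{supp}a_j\subseteq\operatorname{star}(W_{j+1})\quad(\text{the latter for }j<r).$$

Its *sum* is $A=\sum_j\iota^ja_j$.

Every $K_r$ equals $\Lambda^kb+\delta A$ for a trace of mass $|K_r|$. To see this, take $W_r=M_r$ and $a_r=y_r$. For $j<r$, use the level-$j$ territories contributing to $K_r$: let $W_j$ be their marks and $a_j$ the sum of their states $a_T$. The bounds follow from (4). Let $W$ be the set of descendants of $W_{j_0}$. It contains the ends of $K_r$ and the supports of all $\iota^ja_j$ with $j<j_0$.

For $j_0\le j\le r$ put

$$\omega_j=mS_j^{-0.998}+S_r^{0.001}n_r,\qquad\Delta_r=S_r^{0.98}n_r.$$

Describing a trace from level $r$ down to level $j$ takes at most

$$5B_rn_r+\sum_{i=j}^{r-1}45B_iL_i^2\,m/H_{i+1}$$

bits. For large $j_0$, this number is at most $\omega_j$, and so are $|\operatorname{supp}a_j|$ and $2\log n_0$. The same count shows that there are at most $e^{O(m)+\Delta_r}$ complete traces.

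**A uniform bound** Add the terms of $A$ to $\xi$ from level $r$ downwards. For a fixed trace, every partial translate of $\xi$ is uniform, and every increment of $g$ has a symmetric law. By Lemma 7, for a suitable constant $c_1$ the level-$j$ increment exceeds $c_1S_j^{0.97}\omega_j$ in absolute value with probability at most $2e^{-2\omega_j}$.

This increment depends only on levels $j$ and above. A union bound over these levels, and over the $O(k^2n_0)$ triples $(r,j,m)$, shows that all these bounds hold with probability $1-o(1)$. For large $j_0$,

$$\sum_{j=j_0}^rc_1S_j^{0.97}\omega_j\le(m+\Delta_r)/8.$$

For the lower levels, $W$ has at most $e^{m+\Delta_r}$ possible values and $O(m)$ tiles, where the constant now depends on $j_0$. Each parameter touches at most two tiles. So for small $\sigma_0$ and $1/\beta_1$, the exponential moment assumption gives

$$\Pr[\nu(W)>(m+\Delta_r)/8]\le e^{-2(m+\Delta_r)}$$

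for each such $W$. With (13), we conclude that with probability $1-o(1)$ every trace satisfies

$$|g(\xi+A)-g(\xi)|\le(m+\Delta_r)/4,\qquad\nu(W)\le(m+\Delta_r)/8. \tag{15}$$

Assume this from now on.

**Surviving faults** Decode a fault vector of weight $\mathrm{opt}$ up to level $k$. Its surviving part has weight at most $\mathrm{opt}$ and has a trace. By (3), (10) and (15),

$$G(s)\le g(\xi)+\tfrac54\mathrm{opt}+\tfrac14\Delta_k.$$

If $K$ is a possible value of $K_r$, of weight $m$, then (14) and (15) give

$$G_r(s;K)\ge g(\xi)+\tfrac58m-\tfrac38\Delta_r.$$

Since $\Delta_k\le\Delta_r$, it follows that $G_r(s;K)\ge G(s)+m/4$ whenever $m>4(\mathrm{opt}+\Delta_r)$.

For $\beta=\infty$, no minimizer has such a $K$. For finite $\beta$, each such $K$ has Gibbs probability at most $e^{-\beta m/4}$, and there are $e^{O(m)}$ of them. For large $\beta_1$ their total probability, over all $m$ and $r$, is $o(1)$. We may therefore assume that

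$$|K_r|\le4(\mathrm{opt}+\Delta_r)\qquad(j_0\le r\le k). \tag{16}$$

**Regularity** Since $n_rS_r^2$ does not depend on $r$, we have $\mathrm{opt}\le S_r^{0.995}n_r$. By (5) and (16),

$$|M_r|\le8S_r^{-0.004}n_r\le n_r/L_r^3\qquad(j_0\le r<k).$$

At the top, $4\Delta_k\le4S_k^{0.99}<H_k$. If $\mathrm{opt}=0$, then (16) forces $K_k=0$. Otherwise, (5) shows that the surviving part of an optimal fault vector is nonzero. Then $\mathrm{opt}\ge H_k$, and (16) gives $|K_k|\le5\,\mathrm{opt}$.

It remains to treat the levels below $j_0$. Let $\nu_*$ be the sum of $\nu_v$ over all tiles. For any prescribed constant $\rho>0$, small $\sigma_0$ and $1/\beta_1$ ensure $\nu_*\le\rho n_0$ with probability $1-o(1)$. Since $\min E_s\le\mathrm{opt}=o(n_0)$, every minimizer of $E_s+\eta$ satisfies

$$E_s(\mathbf x)\le\mathrm{opt}+2\nu_*\le3\rho n_0.$$

A Gibbs sample violates the first inequality with probability at most $(2e^{-2})^{U^2n_0}$.

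The number of tiles of positive energy is at most $E_s(\mathbf x)$. Repairing all invalid tiles also shows that $|M_j|\le|M_0|\le|f_0|\le E_s(\mathbf x)$. Taking $\rho$ small in terms of $j_0$ and $\varepsilon$ gives the remaining conditions. □

## Appendix D: proof of proposition 6

We construct lists of size at most $t_j$ for the display links at each level $j$. Fix a regular labeling $\mathbf x$ with the stated agreement. Call a display link *hit* if its list contains the value displayed by $y_j$. Let $\rho_j$ be the fraction of level-$j$ display links that are hit.

**Level 0** Write labels as $\pm1$, so that $\hat{\mathbf x}$ and $\mathbf x$ have average product at least $2\varepsilon$. At the head $v$ of a display link, the parity patterns of different port values are orthogonal. By Bessel's inequality, at most $4/\varepsilon^2\le t_0$ of them have correlation at least $\varepsilon/2$ with $\hat{\mathbf x}$. List these values, shifted by the corresponding port of $\xi_v$.

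By (2) and regularity, all but a fraction $\varepsilon/2$ of the pixels belong to the parity pattern of a zero-energy tile. Patterns of correlation below $\varepsilon/2$ contribute at most $\varepsilon/2$ to the average product. Hence $\rho_0\ge\varepsilon$.

**One step** We use the algorithm of Guruswami and Sudan [17]. Given at most $P$ distinct points in the plane over a finite field, it finds in polynomial time all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{dP}$ of the points.

Consider a screen at level $j$, and drop the index $j$. In each column $x$, keep the values occurring in at least a fraction $\gamma/2$ of its lists. Pairing them with $\alpha_x$ gives at most $P=2t\bar L/\gamma$ points. Put $d=B_{j+1}w$ and $Y=\gamma\bar L/2$. Our parameters satisfy $\bar L>16dt/\gamma^3$, so $Y>\sqrt{dP}$. We can thus find all polynomials of degree less than $d$ through at least $Y$ points.

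There are fewer than $e=8t/\gamma^2$ of them. Indeed, $ed<Y$, so $e$ such polynomials would cover at least $eY-e^2d/2>eY/2=P$ points. For each polynomial of the form $P_u$, where $u$ has components in $C$, put $\pi(u)$ in the list of the upper link. By (2), this list has size at most $t_{j+1}$.

Suppose that a fraction $\gamma$ of the screen is hit and that [$\mathcal P2$](c) applies. Then $P_u(\alpha_x)$ is kept in at least $Y$ columns, so the upper link is hit.

At least a fraction $\rho_j-\gamma_j$ of the screens satisfy the first condition. The second fails for at most $|M_j|+|M_{j+1}|\le2n_j/L_j^3$ screens. There are at least $n_j/(2L_j^2)$ screens, so this is at most a fraction $\gamma_j$. Therefore $\rho_{j+1}\ge\rho_j-2\gamma_j$, and

$$\rho_k\ge\varepsilon-2\sum_j\gamma_j\ge\varepsilon/2.\qquad\square$$
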